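# HOW MUCH IN-SAMPLE LD IS NEEDED TO IMPROVE ON REGRESSION WITH SUMMARY STATISTICS? SHARP BOUNDS FOR GAUSSIAN GENOTYPES

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple regression with GWAS summary statistics replaces the genotype matrix by a small description of linkage disequilibrium (LD), and loses information by doing so. We ask whether a better description could remove the loss. We assume Gaussian genotypes, known population LD and fixed heritability. A study may publish any trait-independent function of its $n\times p$ genotype matrix, subject only to a bound $B$ on its information content.

Averaged over $K$ genetically uncorrelated traits, the best relative gain in effective sample size (Fisher information) has order $\min\{1,B/(p\min(n,K))\}$, up to terms that vanish as $n,p\to\infty$. When $p/n\to\infty$, we find the exact limit of the gain that can be guaranteed for all traits, as a function of the number of bits per genotype.

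We also study posterior distributions, for block-diagonal LD with bounded spectrum and regular independent normal-mixture priors with $k$ expected causal loci, where $n^{2/3}\ll k\lesssim n\lesssim p$. If $B=o(kp)$, the exact posterior agrees asymptotically with the posterior from the "Regression with Summary Statistics" likelihood at all but $o(k)$ loci.

**Key words and phrases.** Summary statistics; linkage disequilibrium; Bayesian regression; effective sample size; rate–distortion theory; privacy.

## 1. Introduction

We work with the linear model
$$y=X\beta+\varepsilon,\tag{1.1}$$
where $X$ holds the genotypes of $n$ individuals at $p$ SNPs and $y$ holds their phenotypes. The rows of $X$ are independent $\mathcal N(0,R)$ vectors, and the population LD matrix $R$ is known and positive definite, with unit diagonal. The error $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. We fix $h^2\in(0,1)$ and set $\sigma^2=1-h^2$, so a trait with $\beta^\top R\beta=h^2$ has unit variance and heritability $h^2$.

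A genome-wide association study (GWAS) usually publishes the single-SNP statistics $z=X^\top y$, suitably scaled, and withholds $X$. Zhu and Stephens (2017) proposed to analyze them with the Regression with Summary Statistics (RSS) likelihood. With genotype variances set to their population values, it reads
$$L_{\rm rss}(\beta)=\mathcal N\big(z/n;\ R\beta,\ n^{-2}\|y\|^2R\big).\tag{1.2}$$
They related (1.2) to the full-data likelihood when the in-sample LD matrix is used and the SNPs explain negligible variance. They also observed that the second condition typically fails genome-wide.

Later work showed that information is indeed lost. Li, Cai and Li (2022) proved that minimax rates for sparse regression are inflated even when $R$ is known. Zhao, Zheng and Zhu (2024) showed that blockwise estimators can be substantially less accurate than estimators using the whole covariance matrix, even if $R$ is block diagonal.

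Since $X^\top X$ would restore full efficiency, one may hope to recover much of the loss from a compressed version of it. Banded, blockwise and sparse representations of LD are all in use [Wen and Stephens (2010), Berisa and Pickrell (2016), Lloyd-Jones et al. (2019), Salehi Nowbandegani et al. (2023)]. The results above concern particular forms of LD information, and leave open whether some other form would succeed. Our question is: *how much must a study disclose about its genotypes before an analyst can do better than RSS?*

We answer it for all trait-independent disclosures at once. For $p\ge n$, a fixed percentage gain in Fisher information for all traits requires a fixed number of bits for each of the $np$ genotypes (Theorem 2.1). For $p/n\to\infty$ we determine the exact tradeoff (Theorem 2.2). Under the conditions on LD and the prior in Section 3.1, RSS also gives the asymptotically correct posterior at almost every locus, whatever small disclosure is made (Theorem 3.1). Proofs are in the appendices.

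## 2. Information in summary data

A *release* is a random element $W$ generated from $X$ by an arbitrary Markov kernel, independently of $(\beta,\varepsilon)$. Its *size* is the mutual information $B=I(X;W)$, in nats. A string of $M$ bits has size at most $M\log2$, and an external reference panel has size zero. Conversely, given shared randomness, any release can be transmitted with $B/\log 2+O(\log(B+2))$ bits on average [Li and El Gamal (2018)].

The analyst observes
$$D=(y,z,W).$$
Including $y$ only strengthens our impossibility results.

Let $\mathcal I(\beta)$ be the Fisher information matrix of $D$, with $\sigma^2$ held fixed. The *effective sample size* is
$$N(\beta;W):=p^{-1}\operatorname{tr}\{R^{-1}\mathcal I(\beta)\}.$$
The likelihood (1.2) with $\|y\|^2=n$ has information $nR$, which corresponds to $N=n$. Individual-level data give $N=n/(1-h^2)$.

### 2.1. The cost of a gain

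**Theorem 2.1.** *Let $n,p\ge2$ and $1\le K\le p$. Let $\beta_1,\dots,\beta_K$ satisfy $\beta_a^\top R\beta_{a'}=h^21\{a=a'\}$. There are constants $C,c>0$, depending only on $h^2$, with the following properties.*

*(a) Every release of size at most $B$ satisfies*
$$\frac1K\sum_{a=1}^K\frac{N(\beta_a;W)}n\le1+C\left(\frac{B}{p\min(n,K)}+\sqrt{\frac{\log n}n}+\frac1p\right).$$

*(b) Some release of size at most $B$ satisfies*
$$\frac{N(\beta;W)}n\ge1+c\min\left\{1,\frac B{p\min(n,K)}\right\}-\frac1p$$
*for every $\beta\in\operatorname{span}(\beta_1,\dots,\beta_K)$ with $\beta^\top R\beta=h^2$. This remains true if $y$ is removed from $D$.*

The matrix $R$ is arbitrary, the effects may be sparse or dense, and the release may be designed with knowledge of $\beta_1,\dots,\beta_K$. For $K=p$, the threshold $p\min(n,p)$ has the order of the number of free parameters in $X^\top X$.

### 2.2. The exact tradeoff

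For a budget of $b\ge0$ bits per genotype, define the effective sample size that can be guaranteed for every trait:
$$N^*(b):=\sup_{W:\ I(X;W)\le bnp\log2}\ \ \inf_{\beta^\top R\beta=h^2}N(\beta;W).$$
Put
$$\varphi(\rho):=\frac{h^2\rho^2}{1-h^2\rho},\qquad\psi(b):=\varphi(1-4^{-b}),$$
and let $\Psi$ be the least concave majorant of $\psi$ on $[0,\infty)$.

**Theorem 2.2.** *If $n\to\infty$ and $p/n\to\infty$, then for every fixed $b\ge0$ and every sequence of LD matrices,*
$$N^*(b)/n\longrightarrow1+\Psi(b).$$
*The limit is the same if $y$ is removed from $D$.*

The limit rises from the RSS value $1$ at $b=0$ to the full-data value $1/(1-h^2)$ as $b\to\infty$. Let $b^*>0$ maximize $\psi(b)/b$. Then $\Psi$ is linear on $[0,b^*]$. In this range it is asymptotically optimal to describe a fraction $b/b^*$ of the participants at $b^*$ bits per genotype, and to say nothing about the others. For $h^2=1/2$, numerical maximization gives $b^*\approx1.26$ and $\Psi(b)\approx0.46\,b$ for $b\le b^*$.

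### 2.3. Intuition

Write
$$z=nR\beta+(X^\top X-nR)\beta+X^\top\varepsilon.$$
The last two terms have covariances close to $nh^2R$ and $n\sigma^2R$. RSS treats both as noise, and a release can help by predicting the first. That term comes from chance correlations spread over all pairs of SNPs.

This reasoning alone does not give a bound. The analyst also holds $z$, which consists of $p$ real numbers computed from $X$ and $\beta$. A short release could conceivably be a code that $z$ unlocks, in a different way for each trait.

We exclude this with a coupling (Lemma A.1). With high probability, $y$ can be placed in a random subspace $V\subset\mathbb R^n$, of dimension about $nh^2$, that is *independent of $X$ and $\beta$*. The projection of $X$ on $V$ then determines $z$ from $y$, and it is the same side information for every trait. Yet the projection on $V^\perp$ still carries essentially all the information that RSS loses.

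### 2.4. Connection with previous work

Mao and Zhang (2024) showed that accurate reconstruction of a Wishart matrix requires order $p\min(n,p)$ bits. Ordentlich and Polyanskiy (2024) found the distortion–rate function $\Gamma$ for multiplying two separately compressed Gaussian matrices, including the optimality of time sharing at low rates. Our construction for Theorem 2.2 follows their time-sharing idea, and $\Psi/h^2\to1-\Gamma$ as $h^2\to0$. Neither paper involves a regression parameter or side information such as $z$.

Related bounds under communication constraints are due to Dagan and Shamir (2018) and Barnes, Han and Özgür (2020). Our proofs also use conditioning on auxiliary samples, or "pinning" [Montanari (2008), Raghavendra and Tan (2012)], a Stein kernel argument in the manner of Ledoux, Nourdin and Peccati (2015), and Lehec's (2013) method for entropy inequalities.

## 3. Bayesian inference based on a release

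Fisher information is a local measure. We now compare posterior distributions directly.

### 3.1. Prior specification

Consider a sequence of problems with $n\to\infty$ that satisfies the following conditions, for a constant $C_0$.

**(C1)** $R$ is block diagonal with $\|R\|\le C_0$. Its blocks $R_\ell$ define the *loci*, and $\beta_\ell$ denotes the effects at locus $\ell$.

**(C2)** The coordinates of $\beta$ are independent, with $\beta_j\mid\tau_j\sim\mathcal N(0,\tau_j)$, $\tau_j\ge0$ and $E\tau_j=h^2/p$. Writing $\pi_\ell=\Pr(\beta_\ell\ne0)$ and $k=\sum_\ell\pi_\ell$,
$$\sum_\ell E(\beta_\ell^\top R_\ell\beta_\ell)^2\le C_0/k.$$

**(C3)** $n\le C_0p$, $k\le C_0n$ and $k/n^{2/3}\to\infty$. For each $n$, either $n\le C_0k$ or $\max_\ell\pi_\ell\le1/2$.

Thus $k$ is the expected number of causal loci, and (C2) says that heritability is spread among them.

Suppose the blocks have bounded size and the hyperparameters are known. Then the conditions cover the BVSR prior [Guan and Stephens (2011)] whenever $n^{2/3}\ll k\lesssim n\lesssim p$. They cover the BSLMM prior [Zhou, Carbonetto and Stephens (2013)] with fixed mixing proportion when $p\asymp n$.

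### 3.2. Posterior inference

Let $\mathsf P_\ell$ be the exact posterior of $\beta_\ell$ given $D$ under (1.1). Let $\mathsf P^{\rm rss}_\ell$ be the posterior of $\beta_\ell$ computed from (1.2), which ignores $W$.

**Theorem 3.1.** *Under (C1)–(C3), every sequence of releases of size $B=o(kp)$ satisfies*
$$\sum_\ell E\,\|\mathsf P_\ell-\mathsf P_\ell^{\rm rss}\|_{\rm TV}=o(k).$$

In particular, for any locus-wise loss with values in $[0,1]$, the RSS Bayes rule has total risk within $o(k)$ of the best rule based on $D$. This includes deciding which loci are causal and which SNPs within them are responsible. No bound on $p/n$ from above is needed.

The condition on $B$ cannot be weakened in general.

**Proposition 3.2.** *Let $R=I$, with each SNP a locus, let $\beta\sim\mathcal N(0,h^2I/p)$, so that $k=p$, and let $p/n\to\gamma\in(0,\infty)$. For every $\delta>0$ there are releases of size at most $\delta kp$ for which*
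$$\liminf\ k^{-1}\sum_\ell E\,\|\mathsf P_\ell-\mathsf P_\ell^{\rm rss}\|_{\rm TV}>0.$$

## 4. Practical issues

### 4.1. Compressed LD matrices

A matrix with $O(w)$ stored numbers per SNP, each of $q$ bits, has size $O(qwp)$. This covers banded, blockwise, sparse and low-rank approximations to in-sample LD, as well as rounded genotype variances.

Let $n,p\to\infty$. By Theorem 2.1 with $K=p$, such a matrix gives no asymptotic gain on average when $qw=o(\min(n,p))$. Under (C1)–(C3), Theorem 3.1 applies when $qw=o(k)$. In-sample LD remains useful for estimating $R$, which we have taken as known.

### 4.2. Privacy

The rows $x_i$ of $X$ are independent, so
$$B\le\sum_{i=1}^nI(x_i;W\mid X_{-i}).$$
Let $p\ge n\to\infty$. By Theorem 2.1, a release that gives a fixed percentage gain for all traits must reveal at least order $p$ nats about the average participant, to someone who knows the other genotypes. An $\epsilon$-differentially private release has $B\le n\epsilon$, so it would need $\epsilon\gtrsim p$.

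## 5. Discussion

In the Gaussian model, the loss from using RSS cannot be repaired by a compact description of in-sample LD. A study that wants to recover it must either disclose information on the scale of the genotype matrix or publish further trait-specific statistics.

The results have limits. The proofs use rotational invariance, and we make no claim for discrete genotypes. Theorem 2.2 is a worst-case statement over traits, and its upper bound is proved with dense effects. For sparse effects we have the order in Theorem 2.1, but not the constant. Theorem 3.1 concerns locus-wise posteriors, and we have shown its threshold to be sharp only in the setting of Proposition 3.2.

## Appendix A. Preliminaries

Replacing $X$ by $XR^{-1/2}$ and $\beta$ by $R^{1/2}\beta$ changes neither $N$ nor $B$. We therefore take the entries of $X$ to be independent $\mathcal N(0,1)$. Constants $C,c$ depend only on $h^2$ and $C_0$, unless a fixed $\delta$ or $\gamma$ is in play. Let $G=X^\top X$, and let $\Pi_\beta$ project on $\beta^\perp$.

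The full-data score is $s=X^\top\varepsilon/\sigma^2$, and the score of $D$ is $E[s\mid D]$. Hence
$$pN=E\|E[s\mid D]\|^2=np/\sigma^2-E\|s-E[s\mid D]\|^2.\tag{A.1}$$

We use four standard facts.

**(F1)** $\|EZ\|^2\le2\,\mathrm{KL}(\mathcal L(Z)\,\|\,\mathcal N(0,I))$.

**(F2)** If the $Z_i$ are independent given $\mathcal F$, then $\sum_iI(Z_i;W\mid\mathcal F)\le I((Z_i)_i;W\mid\mathcal F)$.

**(F3)** For $n\le p$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [Davidson and Szarek (2001)].

**(F4)** For a Brownian motion $\mathsf B$ and an adapted process $u$, the law of $\mathsf B_1+\int_0^1u$ has divergence at most $\frac12E\int_0^1\|u\|^2$ from $\mathcal N(0,I)$. Every law of finite divergence has such a representation with equality, on some probability space [Föllmer (1985); Lehec (2013), Proposition 1, Theorem 2 and Lemma 10].

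### A.1. Placing the phenotype in an independent subspace

Let $2\le m<n$. Let $V$ be a uniformly random $m$-dimensional subspace of $\mathbb R^n$, independent of $(X,W,\beta)$. Write $P$ for the projection on $V$, $P^\perp=I-P$ and $g=X\beta$.

Let $\mathcal M_r$ be the law of $(r\alpha,\alpha^2+\sigma^2\chi^2_{n-1})$, where $\alpha\sim\mathcal N(r,\sigma^2)$ is independent of the chi-squared variable. Draw $(c_1,c_2)\sim\mathcal M_{\|g\|}$, and call the draw a *success* if $c_1^2<c_2\|Pg\|^2$. On success set
$$y=\frac{c_1}{\|Pg\|^2}Pg+y^\circ,\tag{A.2}$$
with $y^\circ$ uniform on the sphere of squared radius $c_2-c_1^2/\|Pg\|^2$ in $V\cap(Pg)^\perp$. Otherwise draw $y$ uniformly from $\{y:g^\top y=c_1,\ \|y\|^2=c_2\}$.

**Lemma A.1.**

*(a) Given $(X,W,\beta)$, we have $y\sim\mathcal N(g,\sigma^2I)$.*

*(b) The success event, and on it the pair $(y,z)$, are functions of $(\beta,V,PX,\|g\|)$ and independent auxiliary randomness.*

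*(c) For $r,r'\in[h\sqrt n/2,2h\sqrt n]$, we have $\|\mathcal M_r-\mathcal M_{r'}\|_{\rm TV}\le C|r-r'|$.*

*Proof.* (a) After averaging over $V$, the law of $y$ is invariant under orthogonal maps that fix $g$. In both cases $(g^\top y,\|y\|^2)=(c_1,c_2)$. These two properties characterize $\mathcal N(g,\sigma^2I)$.

(b) We have $Pg=PX\beta$. On success $y\in V$, so $z=(PX)^\top y$.

(c) The laws $\mathcal N(r^2,\sigma^2r^2)$ of $c_1$ differ by at most $C|r-r'|$. Given $c_1$, we have $c_2=c_1^2/r^2+\sigma^2\chi^2_{n-1}$. Changing $r$ to $r'$ shifts this by an amount whose mean is at most $C\sqrt n|r-r'|$. The $\chi^2_{n-1}$ density is unimodal with maximum $O(n^{-1/2})$, which gives the claim. ∎

### A.2. Random shifts

**Lemma A.2.** *Fix a channel. Let $P_\Delta$ be the law of its output $U$ when the input is $\mathcal N(\Delta,I)$, and let $J$ be the mutual information between input and output when $\Delta=0$. If $\Omega\succeq0$ is random and $\Delta\mid\Omega\sim\mathcal N(0,\Omega)$, then*
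$$E\|P_\Delta-P_0\|_{\rm TV}\le\sqrt{\|E\Omega\|\,J/2}+C\,E\min(1,\|\Omega\|_F).$$

*Proof.* The last term absorbs the event $\|\Omega\|_F>1/2$, so we may set $\Omega=0$ there. Let $Z,\xi'$ be standard Gaussian vectors, with $Z,\xi',\Omega$ independent, and let $U$ be the output for input $Z$. Put
$$\xi=\Omega^{1/2}Z+(I-\Omega)^{1/2}\xi',\qquad\Delta=\Omega^{1/2}\xi.$$
Then $\Delta$ has the required law, and $Z\mid(\Omega,\xi)\sim\mathcal N(\Delta,I-\Omega)$. So the law $\tilde P$ of $U$ given $(\Omega,\xi)$ is within $C\|\Omega\|_F$ of $P_\Delta$ in total variation. Moreover, $E\,\mathrm{KL}(\tilde P\|P_0)=I(\xi;U\mid\Omega)$.

Given $U$, represent $Z$ as $\mathsf B_1+\int u$ with equality in (F4). The drift $u$ does not depend on $\Omega$. Given $(U,\Omega)$, the vector $\xi$ is the endpoint of a Brownian motion with drift $\Omega^{1/2}u$. By (F4),
$$I(\xi;U\mid\Omega)\le\tfrac12E\int_0^1u^\top(E\Omega)u\le\|E\Omega\|\,J.$$
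Pinsker's inequality completes the proof. ∎

### A.3. Scores of Gaussian mixtures

**Lemma A.3.** *Let $\Sigma$ be random with $2c_0I\preceq\Sigma\preceq I$ for some $c_0>0$, and let $\bar\Sigma=E\Sigma$. Given $\Sigma$, let $w\sim\mathcal N(0,\Sigma)$ and $w'\sim\mathcal N(0,\Sigma-c_0I)$. Then*
$$E\big\|E[\Sigma^{-1}w\mid w]-\bar\Sigma^{-1}w\big\|^2\le(4c_0^3)^{-1}E\big\|E[\Sigma\mid w']-\bar\Sigma\big\|_F^2.$$

*Proof.* Realize $w=w'+\sqrt{c_0}\,\xi$, with $\xi$ an independent standard Gaussian vector. Let $f$ be a smooth, compactly supported vector field. Gaussian integration by parts, first in $w$ given $\Sigma$ and then in $\xi$, gives
$$E\langle(\bar\Sigma\Sigma^{-1}-I)w,f(w)\rangle=E\sum_{i,j}(\bar\Sigma-\Sigma)_{ij}\partial_jf_i(w)=c_0^{-1/2}E\big\langle(\bar\Sigma-E[\Sigma\mid w'])\xi,f(w)\big\rangle.$$
Apply Cauchy–Schwarz, take the supremum over $f$ with $E\|f(w)\|^2\le1$, and use $\|\bar\Sigma^{-1}\|\le1/(2c_0)$. ∎

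## Appendix B. Proof of Theorem 2.1

Rotate coordinates so that $\beta_a=he_a$.

### B.1. Upper bound

Since $N\le n/\sigma^2$, we may assume that $n$ is large. For trait $a$ we have $s=(z-hX^\top X_a)/\sigma^2$. By (A.1),
$$pN(\beta_a;W)=\frac{np}{\sigma^2}-\frac{h^2}{\sigma^4}\sum_{j=1}^pe_{aj},\qquad e_{aj}:=E\operatorname{Var}_{\beta_a}(X_j^\top X_a\mid D).\tag{B.1}$$

Use Lemma A.1 with $m=\lceil nh^2+C_1\sqrt{n\log n}\,\rceil$, taking the same $V$ for all traits. With probability at least $1-1/n$, each of $c_1/(nh^2)$, $c_2/n$ and $\|Pg\|^2/(mh^2)$ is within $C\sqrt{\log n/n}$ of $1$. So for $C_1$ large, the success event $\mathcal E_a$ has probability at least $1-1/n$.

Let $d=n-m$, and let $Z$ be the $d\times p$ matrix of coordinates of $P^\perp X$ in an orthonormal basis of $V^\perp$. It is standard Gaussian and independent of $(V,PX)$. For $T\subset\{1,\dots,K\}$, put
$$\mathcal G_T=\sigma(W,V,PX,Z_T),\qquad\mu_j=E[Z_j\mid\mathcal G_T].$$

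Let $a\in T$ and $j\notin T$. By Lemma A.1(b), $\mathcal E_a$ is determined by $\mathcal G_T$ and independent randomness, and on $\mathcal E_a$ so is $D$. Also, $X_j^\top X_a-Z_j^\top Z_a$ is $\mathcal G_T$-measurable. Hence
$$e_{aj}\ge E\big[1_{\mathcal E_a}\operatorname{Var}(Z_j^\top Z_a\mid\mathcal G_T)\big]\ge d-C\sqrt n-E(Z_a^\top\mu_j)^2.\tag{B.2}$$
The last step uses $E(Z_j^\top Z_a)^2=d$, $E(Z_j^\top Z_a)^4\le Cn^2$ and Cauchy–Schwarz on $\mathcal E_a^c$.

By (F1),
$$\sum_{j\notin T}E\|\mu_j\|^2\le2I(Z_{T^c};W\mid V,PX,Z_T)\le2B.$$
By Jensen's inequality, we also have $\sum_{j\notin T}E[\|\mu_j\|^2\mid Z_T]\le np$. Split according to whether $\|Z_T\|\le2(\sqrt n+\sqrt K)$, and use (F3). This gives
$$\sum_{a\in T,\,j\notin T}E(Z_a^\top\mu_j)^2\le E\Big[\|Z_T\|^2\sum_{j\notin T}\|\mu_j\|^2\Big]\le C(n+K)B+Cp.$$

Now choose $T$ by independent fair coins. For $j\ne a$, the event $\{a\in T,\ j\notin T\}$ has probability at least $1/4$. So (B.2) yields
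$$\sum_{a\le K}\sum_{j\ne a}(d-C\sqrt n-e_{aj})_+\le C(n+K)B+Cp.$$
Insert this in (B.1), and use $d\ge n\sigma^2-C\sqrt{n\log n}$ and $(1-h^2)/\sigma^2=1$. We obtain
$$\frac1K\sum_aN(\beta_a;W)\le n+C\Big(\frac{(n+K)B}{Kp}+\sqrt{n\log n}+\frac np\Big),$$
which is (a).

### B.2. Lower bound

Put $v=E\|E[\Pi_\beta G\beta\mid W]\|^2$ and $S=\Pi_\beta(z-E[G\beta\mid W])$. The statistic $S$ depends on the data only through $(z,W)$. Direct calculation gives
$$E\langle S,s\rangle=n(p-1),\qquad E\|S\|^2=n(p-1)-v.$$
By Cauchy–Schwarz,
$$pN\ge\frac{n^2(p-1)^2}{n(p-1)-v}\ge n(p-1)+v.$$
It remains to make $v$ large.

Suppose $K>n$. Select each individual independently with probability $f=\min\{1,B/(np)\}$. Release the selection and, for selected individuals, $\hat x_i=(x_i+\xi_i)/\sqrt2$ with independent $\xi_i\sim\mathcal N(0,I)$. The size is $\frac12fnp\log2\le B$. For a selected individual, $E[x_ix_i^\top\mid W]=(\hat x_i\hat x_i^\top+I)/2$. Hence $v=fn(p-1)h^2/4$.

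Suppose $K\le n$. The entries of $H=(G-nI)/\sqrt n$ on and above the diagonal are uncorrelated, with variances $2$ and $1$ respectively. Let $\Xi$ be an independent symmetric Gaussian matrix with the same covariances. Release the first $K$ columns of
$$\tilde H=\sqrt\rho\,H+\sqrt{1-\rho}\,\Xi,\qquad\rho=\tfrac12\min\{1,B/(Kp)\}.$$
The Gaussian channel capacity bounds the size by $-\frac12Kp\log(1-\rho)\le B$.

For $\beta$ in the span, $\Pi_\beta\tilde H\beta$ is a function of $W$. Its mean squared norm is $(p-1)h^2$, and its mean inner product with $\Pi_\beta G\beta$ is $\sqrt{\rho n}(p-1)h^2$. Hence $v\ge\rho n(p-1)h^2$. This proves (b). ∎

## Appendix C. Proof of Theorem 2.2

### C.1. Lower bound

Assign individual $i$ a rate $b_i$, and put $\rho_i=1-4^{-b_i}$. Release
$$\hat x_i=\sqrt{\rho_i}\,x_i+\sqrt{1-\rho_i}\,\xi_i,$$
with independent $\xi_i\sim\mathcal N(0,I)$. The size is $p\log2\sum_ib_i$. Define
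$$S_0=\Pi_\beta z,\qquad S_i=(\hat x_i^\top\beta-\sqrt{\rho_i}\,h^2y_i)\,\Pi_\beta\hat x_i.$$
The scalar factor in $S_i$ is uncorrelated with $y_i$, so $S_0,\dots,S_n$ are orthogonal in $L^2$. Furthermore,
$$E\|S_0\|^2=E\langle S_0,s\rangle=n(p-1),$$
$$E\|S_i\|^2=(p-1)h^2(1-\rho_ih^2),\qquad E\langle S_i,s\rangle=-(p-1)\rho_ih^2.$$
Bessel's inequality gives $pN\ge(p-1)\{n+\sum_i\psi(b_i)\}$ for every $\beta$ with $\|\beta\|=h$. Using two values for the $b_i$, with average at most $b$, makes $n^{-1}\sum_i\psi(b_i)$ arbitrarily close to $\Psi(b)$.

The projection of $s$ used here is $S_0-\sum_i\rho_i(1-\rho_ih^2)^{-1}S_i$. To avoid using $y$, replace $\sqrt{\rho_i}\,y_i$ by $\hat x_i^\top z/p$ in this statistic. Apply (F3) to the matrix with rows $x_i$ and $\xi_i$. It shows that $\hat XX^\top/p-\operatorname{diag}(\sqrt{\rho_i})$ has operator norm $O(\sqrt{n/p})$ in every $L^q$. The statistic therefore changes by $O(n)=o(\sqrt{np})$ in $L^2$, and the bound is unchanged asymptotically.

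### C.2. Upper bound

Fix any sequence of releases with $B\le bnp\log2$.

**Step 1: a Gaussian prior.** Let $v\sim\mathcal N(0,I_p)$, $\beta=hv/\sqrt p$ and $\beta'=hv/\|v\|$. The infimum over traits is at most $EN(\beta';W)$.

Given $v$, the laws of $(X,W,y)$ under $\beta$ and $\beta'$ have divergence $n(\|\beta\|-h)^2/(2\sigma^2)$, whose mean is $O(n/p)$. We can thus couple the two data sets to agree with probability $1-o(1)$. Both scores have fourth moment $O(n^2p^2)$, and under the coupling they differ by $o(\sqrt{np})$ in $L^2$.

Truncate the best estimator of one score at norm $M'\sqrt{np}$, use it to estimate the other, and let $M'\to\infty$ after $n\to\infty$. By (A.1), this shows that $EN(\beta';W)=EN(\beta;W)+o(n)$.

**Step 2: the posterior.** Given $(X,y)$, we have $v=\mu+w$ with $w\sim\mathcal N(0,\Sigma)$, where
$$\Sigma=\Big(I+\frac{h^2G}{\sigma^2p}\Big)^{-1},\qquad\mu=\frac{h\,\Sigma z}{\sigma^2\sqrt p}.$$
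Substitution gives $hs/\sqrt p=\mu+(I-\Sigma^{-1})w$. Therefore
$$h^2EN(\beta;W)=E\big\|E[\mu+(I-\Sigma^{-1})w\mid v,D]\big\|^2.\tag{C.1}$$

Write $X=AQ^\top$ with $A=(XX^\top)^{1/2}$. Then $Q$ is a uniform orthonormal $n$-frame in $\mathbb R^p$, independent of $A$. Since $y\mid X\sim\mathcal N(0,\sigma^2I+h^2A^2/p)$, the frame $Q$ is independent of $(A,y)$. Moreover,
$$\Sigma=I-Q\Theta Q^\top,\qquad\Theta=I-\{I+h^2A^2/(\sigma^2p)\}^{-1}.$$

Both $z$ and $\mu$ have the form $Qu$ with $u$ a function of $(A,y)$. Multiply $Q$ on the right by an orthogonal matrix depending on $(A,y)$, to obtain $(Q_0,Q_1)$ in which the two columns of $Q_0$ span a space containing $z$ and $\mu$. Then $D$ and $\mu$ are measurable for $\mathcal H_0=\sigma(A,y,Q_0,W)$. Given $(A,y,Q_0)$, the matrix $Q_1$ is a uniform $(n-2)$-frame in $Q_0^\perp$, and
$$I(Q_1;W\mid A,y,Q_0)\le B.$$

By (F3), there is a sequence $\epsilon_n\to0$ such that the event $\mathcal A=\{\|\Theta-h^2I\|\le\epsilon_n\}$ has probability $1-o(1)$. On $\mathcal A$, we have $\Sigma\succeq2c_0I$ for large $n$, where $c_0=\sigma^2/4$.

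**Step 3: pinning.** Fix an integer $M$. Given $(X,y,W,v)$, draw independent vectors $w'_1,\dots,w_M'\sim\mathcal N(0,\Sigma-c_0I)$ on $\mathcal A$, and set them to zero otherwise. Let $\mathcal H_t$ be generated by $\mathcal H_0$ and the first $t$ of them, and let $\Sigma_t=E[\Sigma\mid\mathcal H_t]$.

The sequence $\Sigma_t$ is a martingale and $\|I-\Sigma\|_F^2\le n$. So for some $t<M$,
$$E\|\Sigma_{t+1}-\Sigma_t\|_F^2\le n/M.$$
Fix this $t$, and enlarge the conditioning in (C.1) to $(w,\mathcal H_t)$. The event $\mathcal A^c$ contributes $o(n)$, by the fourth moment bound on $s$. On $\mathcal A$, apply Lemma A.3 conditionally on $\mathcal H_t$. It replaces $\Sigma^{-1}w$ by $\Sigma_t^{-1}w$ at an $L^2$ cost of $C\sqrt{n/M}$. Given $\mathcal H_t$, the vector $w$ has mean zero and covariance $\Sigma_t$. Hence
$$h^2EN\le E\|\mu\|^2+E\big[1_{\mathcal A}\operatorname{tr}\{(I-\Sigma_t)^2\Sigma_t^{-1}\}\big]+Cn/\sqrt M+o(n).$$

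By the law of total variance, $E\|\mu\|^2=E\operatorname{tr}\Theta=nh^2+o(n)$. Put $\bar P=E[Q_1Q_1^\top\mid\mathcal H_t]$. On $\mathcal A$,
$$I-\Sigma_t\preceq(h^2+\epsilon_n)(Q_0Q_0^\top+\bar P),$$
and the two matrices on the right have orthogonal ranges. The function $x^2/(1-x)$ is increasing on $[0,1)$, so
$$EN\le n+E\operatorname{tr}\varphi(\bar P)+Cn/\sqrt M+o(n).\tag{C.2}$$

Each $w_i'$ has divergence at most $Cn$ from $\mathcal N(0,(1-c_0)I)$ on $\mathcal A$. Therefore
$$I(Q_1;\mathcal H_t\mid A,y,Q_0)\le B+CMn.\tag{C.3}$$

**Step 4: the cost of locating the row space.** Fix $\epsilon\in(0,1)$, and let $q$ be the least even integer above $n/\epsilon$. Let $F\subset Q_0^\perp$ be spanned by $q$ leading eigenvectors of $\bar P$. Since $\operatorname{tr}\bar P\le n$, the remaining eigenvalues are at most $\epsilon$. They contribute at most $C\epsilon n$ to $\operatorname{tr}\varphi(\bar P)$.

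Let $\rho_i=1-4^{-b_i}$, for $i\le n-2$, be the eigenvalues of $Q_1^\top P_FQ_1$, where $P_F$ projects on $F$. The function $\varphi$ is convex with $\varphi(0)=0$, so $\operatorname{tr}\varphi$ is convex on matrices with spectrum in $[0,1]$. As $F$ is $\mathcal H_t$-measurable, Jensen's inequality gives
$$E\operatorname{tr}\varphi(\bar P)\le E\sum_i\psi(b_i)+C\epsilon n.\tag{C.4}$$

For a fixed $F$ and a uniform frame, $\prod_i(1-\rho_i)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(a_i,q/2)$ variables with $a_i=(p-q-i-1)/2$ [Anderson (2003), Section 8.4]. Put $u=(1-\epsilon)p/2$. For large $n$, the moment of order $-u$ of the $i$th factor is
$$\prod_{j=0}^{q/2-1}\frac{a_i+j}{a_i-u+j}\le(2/\epsilon)^{q/2}.$$
The logarithm of the corresponding moment of the product is thus $O(n^2)=o(np)$. The Donsker–Varadhan inequality and (C.3) now give
$$u\,E\sum_i\log\frac1{1-\rho_i}\le B+o(np).$$
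Equivalently, $E\sum_ib_i\le nb/(1-\epsilon)+o(n)$.

The function $\Psi$ is concave, nondecreasing and continuous. So (C.2) and (C.4) imply
$$\limsup EN/n\le1+\Psi\big(b/(1-\epsilon)\big)+C\epsilon+C/\sqrt M.$$
Let $\epsilon\to0$ and $M\to\infty$. ∎

## Appendix D. Proofs for Section 3

### D.1. Proof of Theorem 3.1

Whitening acts within loci. After it, the $\beta_\ell$ are independent, are centered Gaussian given $\tau$, and satisfy
$$E\beta_\ell\beta_\ell^\top\preceq CI/p,\qquad E\|\beta\|^2=h^2,\qquad\sum_\ell E\|\beta_\ell\|^4\le C/k.$$
With $\nu=n/\|y\|^2$, the RSS likelihood is proportional to $\prod_\ell\exp(\nu\beta_\ell^\top z_\ell-\nu n\|\beta_\ell\|^2/2)$.

**Step 1: reduction to one causal locus.** Fix $\ell$ and write $\theta=\beta_\ell$. Let $\mathbb P$ be the law of $(X,y,W)$ under $\beta$, and let $\mathbb P^0$ be its law when $\beta_\ell$ is set to zero. Define
$$d\mathbb Q=\exp(\nu\theta^\top z_\ell-\nu n\|\theta\|^2/2)\,d\mathbb P^0.$$
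This is a probability measure, because $z_\ell\mid y\sim\mathcal N(0,\|y\|^2I)$ under $\mathbb P^0$. If the data came from $\mathbb Q$, the posterior of $\theta$ given $D$ would be exactly $\mathsf P_\ell^{\rm rss}$.

The expected distance between two posteriors is at most twice the distance between the joint laws. Also, $\mathbb P=\mathbb Q$ when $\theta=0$. Hence
$$\sum_\ell E\|\mathsf P_\ell-\mathsf P_\ell^{\rm rss}\|_{\rm TV}\le2k\,E^*\|\mathbb P_D-\mathbb Q_D\|_{\rm TV}.\tag{D.1}$$
Here the subscript $D$ denotes the law of $D$. Under $E^*$, the locus $\ell$ is drawn with probability $\pi_\ell/k$, and $\beta$ is drawn from the prior conditioned on $\beta_\ell\ne0$. We must show that the last expectation tends to zero. All stochastic orders below include this randomness.

Put $t=\|\theta\|$ and $u=n/k$, so that $u\ge1/C_0$. Then $E^*t^2=h^2/k$, and Chebyshev's inequality gives $\|\beta\|^2=h^2+O_P(k^{-1/2})$.

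**Step 2: hiding loci.** Let $\delta=B/(kp)\to0$. Set $\eta=k^{1/4}n^{-1/2}$ if all $\pi_\ell\le1/2$, and $\eta=\max(k^{1/4}n^{-1/2},\sqrt\delta)$ otherwise. By (C3),
$$\eta\sqrt k\to\infty,\qquad u\eta\to0.\tag{D.2}$$

Hide each locus other than $\ell$ independently, with probability $\eta$ if it is causal and $1/2$ if it is not. Let $A$ be the hidden loci, and let $T$ be the remaining loci other than $\ell$. Whether a locus is causal is determined by $\tau$. Unconditionally, each locus is hidden with probability between $r$ and $1/2$, where $r=1/4$ in the first case above and $r=\eta$ in the second. In both cases $\delta/r\to0$. Moreover, $E^*\|\beta_A\|^2\le\eta h^2$.

Write
$$g=g_T+g_A+tx,\qquad g_T=X_T\beta_T,\quad g_A=X_A\beta_A,\quad x=X_\ell\theta/t.$$
Realize $\mathbb P$ by Lemma A.1 with $m=\lceil n(h^2+\eta)\rceil$. On this enlarged space, define
$$a=\sigma^{-2}tP^\perp g_T,\qquad\Lambda'=\exp(a^\top x-\|a\|^2/2),\qquad d\mathbb P'=\Lambda'\,d\mathbb P.$$
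Under $\mathbb P'$, the standard Gaussian vector $x$ is shifted by $a$. The variables $W$ and $y$ are then generated from $X$ and $V$ by the same rules as before.

We have $nt^2=O_P(u)$ and $\|a\|^2=O_P(u)$. Under both $\mathbb P$ and $\mathbb P'$, Gaussian moment calculations give
$$\|g\|^2=\|g_T\|^2+n\|\beta_A\|^2+O_P(\sqrt{n\eta}+u).\tag{D.3}$$
They also show that each of $\|g\|^2/(nh^2)$, $\|Pg\|^2/(mh^2)$, $c_1/(nh^2)$ and $c_2/n$ is $1+O_P(k^{-1/2})$. By (D.2), success has probability $1-o(1)$. On success, (A.2) gives
$$h^2y=(1+O_P(\eta))Pg+h^2y^\circ,\qquad\|y^\circ\|^2=O_P(n\eta).\tag{D.4}$$

**Step 3: $\mathbb Q$ is close to $\mathbb P'$.** Let $\Lambda=d\mathbb Q/d\mathbb P$. From the Gaussian likelihood,
$$\log\Lambda=\sigma^{-2}t\,x^\top(g-h^2y)+(\nu-1)t\,x^\top y-\frac{t^2\|x\|^2}{2\sigma^2}-\frac{\nu nt^2}2.$$
We evaluate this under $\mathbb P'$.

First, $t\,x^\top Pg=O_P(u)$. Since $y^\circ$ has a uniform direction in a space of dimension $m-1$, we also have $t\,x^\top y^\circ=O_P(\sqrt{u\eta})$. By (D.2) and (D.4),
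$$t\,x^\top(Pg-h^2y)=o_P(1),\qquad(\nu-1)t\,x^\top y=O_P(uk^{-1/2})=o_P(1).$$
Next, $t\,x^\top P^\perp g_A=O_P(\sqrt{u\eta})$ and $\|P^\perp x\|^2=n\sigma^2+O_P(n\eta)$. Hence
$$\sigma^{-2}t\,x^\top P^\perp g=a^\top x+nt^2+o_P(1).$$
Finally, both $t^2\|x\|^2$ and $\nu nt^2$ equal $nt^2+o_P(1)$. Collecting terms,
$$\log\Lambda=a^\top x-\frac{nt^2h^2}{2\sigma^2}+o_P(1).$$

Since $\|P^\perp g_T\|^2=n\sigma^2h^2(1+O_P(\eta))$, we have $\|a\|^2=nt^2h^2/\sigma^2+o_P(1)$. Thus $\Lambda/\Lambda'\to1$ in probability under $\mathbb P'$. Both are probability densities, so
$$E^*\|\mathbb Q_D-\mathbb P'_D\|_{\rm TV}\le E^*E_{\mathbb P'}(1-\Lambda/\Lambda')_+\to0.\tag{D.5}$$

**Step 4: removing the summary statistics.** Let $\mathcal F=(V,PX,X_T)$. In the draw of $(c_1,c_2)$, replace $\|g\|$ by $(\|g_T\|^2+n\|\beta_A\|^2)^{1/2}$. By (D.3), these differ by $O_P(\sqrt\eta+u/\sqrt n)=o_P(1)$. By Lemma A.1(c), the replacement costs $o(1)$ in expected total variation under either measure.

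After the replacement, and on success, $D$ is generated from $(W,\mathcal F)$ by one rule under both measures. The rule depends on $(\ell,T,\beta)$, which are fixed here. Therefore
$$E^*\|\mathbb P_D-\mathbb P'_D\|_{\rm TV}\le E^*\|\mathbb P_{W,\mathcal F}-\mathbb P'_{W,\mathcal F}\|_{\rm TV}+o(1).\tag{D.6}$$

**Step 5: the release does not detect the shift.** Given $(\ell,T)$, the variable $\mathcal F$ has the same law under both measures and is independent of $\beta$. Condition on $(\ell,T,\mathcal F)$.

Let $Z_\ell=P^\perp X_\ell$, expressed in a basis of $V^\perp$. It is standard Gaussian under $\mathbb P$. Under $\mathbb P'$, it is shifted by
$$\Delta=\sigma^{-2}P^\perp X_T\beta_T\theta^\top.$$
The channel from $Z_\ell$ to $W$ is the same under both measures and does not depend on $\beta$. Given $(\tau,\theta)$, the shift is centered Gaussian with covariance
$$\Omega=\sigma^{-4}(P^\perp X_T\Gamma_TX_T^\top P^\perp)\otimes\theta\theta^\top,\qquad\Gamma_T=\operatorname{Cov}(\beta_T\mid\tau).$$
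We apply Lemma A.2 and bound its two terms.

For the Frobenius term,
$$E\big[\|X_T\Gamma_TX_T^\top\|_F^2\mid\Gamma_T\big]=n(\operatorname{tr}\Gamma_T)^2+n(n+1)\operatorname{tr}\Gamma_T^2.$$
Here $\operatorname{tr}\Gamma_T=O_P(1)$, and $E^*\operatorname{tr}\Gamma_T^2\le\sum_{\ell'}E\|\beta_{\ell'}\|^4\le C/k$. So $\|\Omega\|_F=O_P(\sqrt n/k+n/k^{3/2})=o_P(1)$.

For the information term, each locus belongs to $T$ with probability at least $1/2$, so $E^*[\Gamma_T\mid\ell,T]\preceq CI/p$. Given $(\ell,T)$, the vector $\theta$ is independent of $\Gamma_T$, with $E^*[\theta\theta^\top\mid\ell]\preceq CI/(p\pi_\ell)$. By (F3) and $n\le C_0p$, the $\mathcal F$-measurable event $\{\|X_T\|^2\le Cp\}$ has probability $1-o(1)$. On it,
$$\big\|E^*[\Omega\mid\ell,T,\mathcal F]\big\|\le C/(p\pi_\ell).$$

Put $J_\ell(T)=I(Z_\ell;W\mid V,PX,X_T)$, computed under $\mathbb P$. Lemma A.2 and Cauchy–Schwarz bound the right side of (D.6) by
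$$\Big\{\frac C{kp}\sum_\ell E^*[J_\ell(T)\mid\ell]\Big\}^{1/2}+o(1).\tag{D.7}$$

Let $\tilde T$ be the visible set obtained by applying the hiding rule to *all* loci under the prior. Its membership indicators are independent. So the law of $T$ given $\ell$ is the law of $\tilde T$ given $\ell\notin\tilde T$. By (F2),
$$r\sum_\ell E^*[J_\ell(T)\mid\ell]\le E\sum_{\ell\notin\tilde T}J_\ell(\tilde T)\le B.$$
Thus (D.7) is at most $(C\delta/r)^{1/2}+o(1)$, which tends to zero. Together with (D.1), (D.5) and (D.6), this proves the theorem. ∎

### D.2. Proof of Proposition 3.2

Release $\hat x_i=(x_i+\xi_i)/\sqrt2$, with independent $\xi_i\sim\mathcal N(0,I)$, for the first $m=\lfloor\min(n,\delta p)\rfloor$ individuals. The size is $\frac12mp\log2\le\delta kp$.

Project the released $m\times p$ matrix on the orthogonal complement of $(y_1,\dots,y_m)$, obtaining an $(m-1)\times p$ matrix $\tilde X$. Given $(\beta,y)$, this matrix is independent of $z$. Its rows are independent centered Gaussian vectors with covariance
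$$I-\frac{\beta\beta^\top}{2(\sigma^2+\|\beta\|^2)}.$$
The statistic $S=\{\tilde X^\top\tilde X/(m-1)-I\}z/n$ has $E\|S\|^2=O(1)$ by (F3), and
$$E[S\mid\beta,y,z]=-\frac{\beta^\top z/n}{2(\sigma^2+\|\beta\|^2)}\,\beta.$$

The RSS posterior mean is $\hat\beta=\kappa_nz/n$, where $\kappa_n=h^2/(h^2+p\|y\|^2/n^2)$ converges to $\kappa=h^2/(h^2+\gamma)<1$. Both $\beta^\top z/n$ and $\|\beta\|^2$ converge to $h^2$, with bounded moments. Since $S$ is a function of $D$,
$$E\langle E[\beta\mid D]-\hat\beta,S\rangle=E\langle\beta-\hat\beta,S\rangle\to-h^4(1-\kappa)/2.$$
Hence $E\|E[\beta\mid D]-\hat\beta\|^2$ is bounded away from zero.

Under both posteriors, $\sqrt p\,\beta_j$ has bounded expected fourth moment. Hölder's inequality therefore gives
$$p\,E(E[\beta_j\mid D]-\hat\beta_j)^2\le C\big(E\|\mathsf P_j-\mathsf P_j^{\rm rss}\|_{\rm TV}\big)^{1/2}.$$
Averaging over $j$ and applying Jensen's inequality proves the claim. ∎
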